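\documentclass[10pt,a4paper,twoside]{article}
\usepackage{amssymb,amsbsy,amsmath,amsfonts}
\usepackage[english]{babel}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}{Remark}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\newcommand{\m}{{\mathbf m}}
\newcommand{\x}{{\mathbf x}}
\newcommand{\bt}{{\boldsymbol \tau}}
\newcommand{\bn}{{\boldsymbol \nu}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\HH}{\mathrm{H}}
\newcommand{\LL}{\mathrm{L}}
\newcommand{\cJ}{\mathcal{J}}
\DeclareMathOperator{\D}{div}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator*{\esssup}{ess\,sup}
\DeclareMathOperator*{\essinf}{ess\,inf}

\begin{document}

\title{Boundary stabilization of wave equations by rotated multipliers\\
can fail without the orientation condition}
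\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The multiplier method gives uniform decay for the wave equation with the Neumann feedback $-(\m\cdot\bn)\,g(u')$, under an orientation condition on the interface between the Dirichlet and Neumann parts of the boundary. We show that this condition cannot be dropped. In every dimension $n\ge2$ we construct a smooth bounded domain, with a smooth interface, and a rotated multiplier with dominant skew-symmetric part, for which the energy has no uniform decay rate. The geometric control condition holds, and the waves are trapped by diffraction at the interface. In the plane, the same domain shows that geometric control does not suffice for interior damping under mixed boundary conditions.
\par\noindent On the other hand, in smooth domains and for feedback functions of linear growth, no orientation condition is needed when the weight $\m\cdot\bn$ is replaced by a weight bounded between two positive constants.
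\end{abstract}

\section*{Introduction}

This paper deals with waves in a bounded domain $\Omega\subset\R^n$ whose boundary is held fixed on one part and damped on the other:
\[
(S)\quad\left\{
\begin{array}{ll}
u''-\Delta u=0&\text{in }\Omega\times\R_+^*,\\
u=0&\text{on }\partial\Omega_D\times\R_+^*,\\
\partial_\nu u=-a(\x)\,g(u')&\text{on }\partial\Omega_N\times\R_+^*,\\
(u,u')(0)=(u_0,u_1)&\text{in }\Omega .
\end{array}\right.
\]
One asks whether the energy
\[
E(t)=\frac12\int_\Omega\bigl(|u'(t)|^2+|\nabla u(t)|^2\bigr)\,d\x
\]
tends to zero at a rate which depends only on $E(0)$. The multiplier method starts from a vector field $\m$ and prescribes both the damped part and the weight. With $\bn$ the outward unit normal, it takes
\begin{equation}\label{part}
\partial\Omega_N=\{\m\cdot\bn>0\},\qquad \partial\Omega_D=\{\m\cdot\bn\le0\},\qquad a=\m\cdot\bn .
\end{equation}

In general the two parts meet along an interface $\Gamma=\overline{\partial\Omega_D}\cap\overline{\partial\Omega_N}$, where solutions are singular. Grisvard \cite{Gr} studied the effect of these singularities on the multiplier identity, and Komornik and Zuazua \cite{KZ} used his work for $\m(\x)=\x-\x_0$ and $n\le3$. Bey, Loh\'eac and Moussaoui \cite{BLM} treated all dimensions. The identity contains an extra term $\int_\Gamma\m\cdot\bt\,|\zeta|^2$, where $\zeta$ is the coefficient of the singularity and $\bt$ is the unit vector tangent to $\partial\Omega$, normal to $\Gamma$, which points out of $\partial\Omega_N$. This term has the right sign under the \emph{orientation condition}
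\begin{equation}\label{or}
\m\cdot\bt\le0\quad\text{on }\Gamma .
\end{equation}
Under \eqref{or}, uniform stabilization was extended by Cornilleau, Loh\'eac and Osses \cite{CLO} to the rotated multipliers of Osses \cite{O}, and by Cornilleau and Loh\'eac \cite{CL} to an open cone of Lipschitz vector fields.

One may suspect that \eqref{or} is an artefact of the method. Indeed \eqref{part} alone implies the geometric control condition (GCC), which by Bardos, Lebeau and Rauch \cite{BLR} is the criterion for exponential decay when $\Gamma$ is empty. When $\Gamma$ is not empty, Cornilleau and Robbiano proved logarithmic decay of regular solutions without geometric assumption \cite{CR1}, and exponential decay for interior damping under a modified GCC \cite{CR2}. These works leave open whether \eqref{or} can be removed from the theorems of \cite{CLO,CL}.

We prove that it cannot. The obstruction is a new kind of trapped wave. A wave which focuses exactly on a point of $\Gamma$ is not reflected according to geometric optics: a fixed part of its energy is sent in other directions. We find an angular profile which is reproduced by this diffraction and which vanishes on suitable sectors. We then build Dirichlet mirrors which send this profile back to the same point. Along a ray with velocity $\xi$, the quantity $\m\cdot\xi$ increases in free flight and at each mirror, so that no ray is trapped. At the interface point, where \eqref{or} fails, the wave loses what it has gained.

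We also show how to repair the feedback. The trapped waves escape the damping because the weight $\m\cdot\bn$ vanishes on $\Gamma$. With a weight bounded from below, exponential decay holds for all the multipliers of \cite{CL}, whatever the interface.

Several of our tools are classical. The description of diffraction by separation of variables is as in Cheeger and Taylor \cite{CT}, and the special role of focusing waves is known for cones \cite{MW}. Prescribing a ray correspondence by two mirrors is the subject of the periscope theorems \cite{PTT,Ta}. Beams are carried through caustics by Maslov's method \cite{MF}. The construction of the profile by conformal mapping, and of mirrors compatible with a multiplier, seem to be new.

\section{Notations and main results}

Throughout, $\Omega$ is a bounded connected open subset of $\R^n$, $n\ge2$, with $\mathcal C^\infty$ boundary, and $\partial\Omega_D$ has positive surface measure. We write $\|\cdot\|$ for the norm of $\LL^2(\Omega)$ and set $\HH^1_D(\Omega)=\{v\in\HH^1(\Omega):v=0\text{ a.e. on }\partial\Omega_D\}$. The weight $a$ is bounded and non-negative, and
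\begin{equation}\label{F1}
g\text{ is continuous and non-decreasing},\qquad |g(s)|\le k_+|s| .
\end{equation}
Then $(S)$ defines a semi-group of contractions on $\HH^1_D(\Omega)\times\LL^2(\Omega)$, and weak solutions are limits of strong ones \cite{Ko,CL}.

A \emph{general multiplier}, in the sense of \cite{CL}, is a field $\m\in\mathrm W^{1,\infty}(\Omega)$ such that
\begin{equation}\label{m}
\essinf_\Omega\,(\D\m)>\esssup_\Omega\,(\D\m-2\lambda_\m),
\end{equation}
where $\lambda_\m$ is the smallest eigenvalue of the symmetric part of $\nabla\m$. Examples are the \emph{rotated multipliers}
\begin{equation}\label{rot}
\m(\x)=(d\,\mathrm I+\mathrm A)(\x-\x_0),\qquad d>0,\quad \mathrm A\text{ skew-symmetric}.
\end{equation}

By a \emph{ray} we mean the projection $\x(t)$, with unit speed, of a generalized bicharacteristic \cite[Section 24.3]{H}. Its velocity $\xi$ has locally bounded variation, and its derivative is $-\bn\mu$, where $\mu$ is a non-negative measure carried by the times of transversal reflection or of gliding. Hence, for a rotated multiplier,
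\begin{equation}\label{ray}
\bigl[\m(\x)\cdot\xi\bigr]_s^t=d\,(t-s)-\int_s^t\m\cdot\bn\,\mathrm d\mu .
\end{equation}
With the partition \eqref{part}, every ray longer than $2\|\m\|_\infty/d$ therefore reflects transversally or glides at a point of $\partial\Omega_N$. This is GCC; see also \cite{Mi}.

\subsection*{Failure of uniform stabilization}

\begin{theorem}\label{T1}
Let $n\ge2$ and $\mathrm A\x=(-x_2,x_1,0,\dots,0)$. There is $d_0>0$ such that, for each $d\in(0,d_0)$, there exist $\x_0\in\R^n$ and a smooth bounded connected domain $\Omega$ with the following properties, $\m$ being given by \eqref{rot} and the feedback by \eqref{part}.
\begin{itemize}
\item[(i)] Zero is a regular value of $\m\cdot\bn$ on $\partial\Omega$. In particular $\Gamma$ is a $\mathcal C^\infty$ manifold of dimension $n-2$.
\item[(ii)] For every $g$ satisfying \eqref{F1}, every $E_0>0$ and every $t\ge0$, the solutions of $(S)$ satisfy
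\[
\sup\{E(t):\ E(0)=E_0\}=E_0 .
\]
\end{itemize}
\end{theorem}

All the geometric hypotheses of Theorems 1 and 2 of \cite{CL} hold here, except \eqref{or}. Their conclusions fail for every admissible feedback function, linear or not. The same mechanism defeats interior damping.

\begin{theorem}\label{T2}
Let $n=2$. The domain of Theorem \ref{T1} can be chosen so that there exist $b\in\mathcal C^\infty(\overline\Omega)$, $b\ge0$, and $T_0>0$ with the following properties. Every ray of length $T_0$ meets $\{b>0\}$, and yet the semi-group of
\[
u''-\Delta u+bu'=0\ \text{ in }\Omega,\qquad u=0\ \text{ on }\partial\Omega_D,\qquad\partial_\nu u=0\ \text{ on }\partial\Omega_N
\]
has norm $1$ in the energy space for every $t\ge0$.
\end{theorem}

\begin{remark}
Our planar domain has holes, and $d_0$ is not computed. Nothing is claimed about small rotations or about the radial multiplier. For linear $g$, each individual solution of $(S)$ still tends to zero, by \cite{CR1}.
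\end{remark}

\begin{remark}
Theorem \ref{T2} lies outside the hypotheses of \cite{CR2}, which require contacts of finite order, whereas our boundary contains a segment. Our construction does show that a wave focused on $\Gamma$ need not follow the law of reflection, even at transversal incidence; compare Remark 2 of the arXiv version of \cite{CR2}.
\end{remark}

\subsection*{Stabilization with a non-degenerate weight}

\begin{theorem}\label{T3}
Let $\m$ satisfy \eqref{m}, and let $(\partial\Omega_D,\partial\Omega_N)$ be any measurable partition of the smooth boundary $\partial\Omega$ such that $\partial\Omega_D$ has positive measure and $\{\m\cdot\bn>0\}\subset\partial\Omega_N$. Assume that $0<a_-\le a\le a_+$ on $\partial\Omega_N$, and that $g$ satisfies \eqref{F1} and $|g(s)|\ge k_-|s|$ with $k_->0$. Then there is $C>0$ such that every solution of $(S)$ satisfies
\[
\forall t\ge0,\quad E(t)\le E(0)\exp\Bigl(1-\frac tC\Bigr).
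\]
\end{theorem}

Thus, for the domain and the partition of Theorem \ref{T1}, the feedback $\partial_\nu u=-u'$ stabilizes exponentially, while $\partial_\nu u=-(\m\cdot\bn)\,u'$ does not.

\medskip
\noindent The plan is the following.\\
Section 2 constructs the angular profile (Proposition \ref{prof}).\\
Section 3 constructs the mirrors (Proposition \ref{mir}) and the domain.\\
Section 4 builds quasi-modes (Proposition \ref{qm}) and proves Theorems \ref{T1} and \ref{T2}.\\
Section 5, which is independent of the others, proves Theorem \ref{T3}.

\section{Standing waves at an interface point}

We identify $\R^2$ with $\mathbb C$, write $z=re^{i\theta}$, and keep the dot for the Euclidean scalar product. In this section the domain is the half-plane $0<\theta<\pi$, with the Dirichlet condition on $\theta=0$ and the Neumann condition on $\theta=\pi$.

\subsection{Separation of variables}

Let $e_j(\theta)=\sin\bigl((2j+\frac12)\theta\bigr)$ for $j\ge0$, and let $\mathcal E$ be the closed real span of the $e_j$ in $\LL^2(0,\pi)$. These are one half of the angular eigenfunctions of the mixed problem. They are the ones whose radial factors behave like $\sin\lambda r$ at infinity.

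\begin{lemma}\label{bes}
Let $f_0=\sum c_je_j$ be a finite sum and, for $\lambda>0$,
\[
U_\lambda=\sqrt{\frac{\pi\lambda}2}\,\sum(-1)^jc_j\,J_{2j+1/2}(\lambda r)\,e_j(\theta),
\]
where $J_\nu$ is the Bessel function. Then $U_\lambda$ is $\HH^1$ near the origin and solves $(\Delta+\lambda^2)U_\lambda=0$ with the mixed boundary conditions, in the variational sense. Uniformly for $r>0$,
\begin{equation}\label{U}
U_\lambda=r^{-1/2}\Bigl(f_0(\theta)\sin\lambda r+O\bigl((1+\lambda r)^{-1}\bigr)\Bigr),
\end{equation}
and $\lambda^{-1}\partial_rU_\lambda=r^{-1/2}f_0(\theta)\cos\lambda r+O(\lambda^{-1})$ for $r$ in a compact subset of $(0,\infty)$. Moreover, the finite sums with $f_0(\pi)=0$ are dense in $\mathcal E$.
\end{lemma}

\begin{proof}
The equation and the boundary conditions hold for $r>0$. Since $\nabla U_\lambda=O(r^{-1/2})$, the origin does not contribute to Green's formula. The expansions follow from $\sqrt{\pi s/2}\,J_{2j+1/2}(s)=(-1)^j\sin s+O((1+s)^{-1})$ and from the same formula differentiated. Finally, the $e_j$ are orthogonal with equal norms, and $e_j(\pi)=1$. So $f_0-f_0(\pi)k^{-1}\sum_{j<k}e_j$ vanishes at $\pi$ and tends to $f_0$ as $k\to\infty$.
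\end{proof}

\subsection{A profile with gaps}

We need an element of $\mathcal E$ whose part in the directions $\theta\le\pi/2$ is an exact copy of a part lying in the directions $\theta>\pi/2$.

\begin{proposition}\label{prof}
There exist $\theta_*\in(0,\pi/2)$ and $c>0$ with the following property. For every $\varepsilon>0$ one can find $f\in\mathcal E\setminus\{0\}$, eight pairwise disjoint compact intervals
\[
I_1,I_2,I_3\subset(0,\pi),\qquad I_1',\dots,I_5'\subset(\pi/2,\pi],
\]
outside which $f$ vanishes, and $\mathcal C^\infty$ diffeomorphisms $\Phi_j:I_j\to I_j'$ $(j=1,2,3)$ such that
\begin{equation}\label{pair}
f=|\Phi_j'|^{1/2}\,f\circ\Phi_j\quad\text{a.e. on }I_j,
\end{equation}
and
\begin{itemize}
\item[(a)] $\delta:=\max I_1\le\varepsilon$, $\ \pi\in I_1'$, and $\pi-\Phi_1(\theta)\le\theta-c\delta$ on $I_1$;
\item[(b)] $I_2\subset[\theta_*-\varepsilon,\theta_*+\varepsilon]$ and $I_2'\subset[\pi-\varepsilon,\pi]$;
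\item[(c)] $I_3\subset[\frac\pi2-\varepsilon,\frac\pi2+\varepsilon]$ and $I_3'\subset[\pi-\theta_*-\varepsilon,\pi]$.
\end{itemize}
\end{proposition}

\begin{proof}
We first write down a model $q$ for which the analogue of \eqref{pair} is obvious. A conformal map then provides a change of variable which turns $q$ into an element of $\mathcal E$.

\smallskip\noindent\emph{Step 1: the model.} Fix non-negative functions on $[0,\infty)$ as follows.
\begin{itemize}
\item $\hat p_1$ is positive on $[0,2)$ and zero elsewhere. It is smooth except at $1$, equals $2\pi$ near $0$, and equals $\log(1/|t-1|)$ near $1$.
\item $\hat p_4$ is positive on $(3,5)$ and zero elsewhere. It is smooth except at $5$, and equals $\pi/2$ immediately to the left of $5$.
\item $\hat p_2$ is smooth, positive on $(6,7)$ and zero elsewhere.
\end{itemize}
Fix also a smooth non-decreasing function $\chi$ on $\R$, zero exactly on $(-\infty,0]$ and equal to $1$ on $[1,\infty)$. For small $\eta>0$ put $N=1/\eta$, $p_j(t)=\hat p_j(t/\eta)$ for $j=1,2,4$, and
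\[
p_3(t)=\chi\Bigl(\frac t\eta-8\Bigr)\chi\Bigl(\frac{1-t}\eta-1\Bigr),\qquad
p_5(t)=\chi\Bigl(\frac{t-1}\eta-1\Bigr)\chi(N-2-t).
\]
The supports $P_j$ of the $p_j$ are, from left to right,
\[
P_1=[0,2\eta],\ \ P_4=[3\eta,5\eta],\ \ P_2=[6\eta,7\eta],\ \ P_3=[8\eta,1-\eta],\ \ P_5=[1+\eta,N-2].
\]
We cover the gaps between them by
\[
Q_1=[\eta,9\eta],\qquad Q_2=[1-2\eta,1+2\eta],\qquad Q_3=[N-3,N+1].
\]
For $j=1,2,3$, let $\phi_j:Q_j\to P_j$ be the increasing affine bijection, and let $q_j=(\phi_j')^{1/2}p_j\circ\phi_j$ on $Q_j$ and $q_j=0$ elsewhere. Note that $\phi_1(t)=(t-\eta)/4$. On $[0,2N]$ set
\[
q(t)=\sum_{j=1}^3q_j(t)+\sum_{j=1}^5p_j(2N-t),\qquad G(t)=q(2N-t)+i\,q(t).
\]
The eight terms of $q$ have disjoint supports, and $G(2N-t)=i\,\overline{G(t)}$. The function $G$ is smooth and non-zero except at $\eta$, $5\eta$ and their mirror images. Near $\eta$ and near $5\eta$ respectively,
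\begin{equation}\label{log}
G(t)=i\pi-\log\frac{t-\eta}\eta,\qquad G(t)=-\frac i2\log\frac{t-5\eta}{4\eta},
\end{equation}
where the logarithm is the boundary value from the upper half-plane. In particular $G/|G|$ is continuous on $[0,2N]$.

\smallskip\noindent\emph{Step 2: a Jordan curve.} Define $\gamma=X+iY$ on $[0,2N]$ by $\gamma'=iG^2$, $X(N)=0$, $Y(0)=0$. Thus
\[
X'(t)=-2q(t)q(2N-t)\le0,\qquad Y'(t)=q(2N-t)^2-q(t)^2,
\]
and $\gamma(2N-t)=-\overline{\gamma(t)}$. For $t\le N$ and $j\le3$ we have $\int_0^tq_j^2\le\int_0^tp_j^2$, because $\phi_j(s)<s$. This inequality is strict for $j=1$ and $0<t<9\eta$. For $t\ge9\eta$ the term $\int_0^tp_4^2$ is positive. Hence $Y>0$ on $(0,2N)$.

The curve is simple. Indeed, if $\gamma(s)=\gamma(t)$ with $s<t$, then $X'=0$ on $(s,t)$, so that $G^2$ is real there. As $G/|G|$ is continuous, $Y'$ keeps a strict sign, which is absurd.

Therefore $\gamma$ and its complex conjugate bound a Jordan domain $D\ni0$. This domain is symmetric with respect to both axes, its boundary is rectifiable, and $\gamma$ runs along it in the positive direction. Let $w$ map the unit disc conformally onto $D$, with $w(0)=0$ and $w'(0)>0$. By symmetry $w$ is odd and real on the real axis. The relation
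\[
w(e^{i\Theta(t)})=\gamma(t)
\]
defines an increasing homeomorphism $\Theta:[0,2N]\to[0,\pi]$ with $\Theta(2N-t)=\pi-\Theta(t)$.

We claim that $\Theta$ is a $\mathcal C^\infty$ diffeomorphism. Away from the four singular points this is the local Kellogg--Warschawski theorem \cite[Chapter 3]{Po}; the end points are included, since $G$ is constant near them. Let $t_0\in\{\eta,5\eta\}$. By \eqref{log}, $\gamma$ extends holomorphically to a small upper half-disc centred at $t_0$, continuously up to the diameter. The argument of $\gamma'$ is almost constant there, so the extension is injective on the closed half-disc. Its image lies to the left of the curve, hence in $D$ if the radius is small enough. So $-i\log(w^{-1}\circ\gamma)$ is holomorphic in the half-disc, has positive imaginary part, and equals $\Theta$ on the diameter. By Schwarz reflection, $\Theta$ is analytic at $t_0$ and $\Theta'(t_0)>0$. The other two points follow by symmetry.

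\smallskip\noindent\emph{Step 3: the profile.} Since $\partial D$ is rectifiable, $w'$ belongs to the Hardy space $H^1$ \cite[Chapter 6]{Po}. It is even and has no zero. Hence $\sqrt{w'(z)}=\sum c_jz^{2j}$ with real $c_j$ and $\sum c_j^2<\infty$. Put
\[
F(\theta)=\sum_{j\ge0}c_je^{i(2j+1/2)\theta},\qquad f=\im F=\sum_{j\ge0}c_je_j\in\mathcal E .
\]
We have $\frac d{d\theta}w(e^{i\theta})=iF^2$, so that $(F\circ\Theta)\sqrt{\Theta'}=\pm G$. The sign is constant between singular points. It does not change across a singular point either, because both sides extend holomorphically to a half-disc, with the same non-vanishing square. Replacing $f$ by $-f$ if necessary, we get
\[
(f\circ\Theta)\sqrt{\Theta'}=q .
\]
The support property and \eqref{pair} follow, with
\[
I_j=\Theta(Q_j),\qquad I_j'=\pi-\Theta(P_j),\qquad\Phi_j=\pi-\Theta\circ\phi_j\circ\Theta^{-1}.
\]

\smallskip\noindent\emph{Step 4: the limit $\eta\to0$.} The number $(\Theta(t)-\Theta(s))/2\pi$ is the harmonic measure in $D$, at $0$, of the arc $\gamma([s,t])$. The arcs $\gamma([0,9\eta])$ and $\gamma(Q_2)$ have length $O(\eta)$. On $[9\eta,1-2\eta]$ and on $[1+2\eta,N-3]$ we have $G=1$, so these arcs are vertical segments. The arc $\gamma([N-3,N+3])$ has bounded length and lies at height $N+O(1)$. Finally $X(N-3)$ stays between two positive constants, because $q_3\to1/2$ in the interior of $Q_3$.

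By Beurling's estimate \cite[Chapter III]{GM}, a boundary arc of a simply connected domain has harmonic measure $O((\text{diameter}/\text{distance to the pole})^{1/2})$. Thus $\delta=\Theta(9\eta)$, $|I_2|$ and $|I_3|$ tend to $0$; also $\pi/2\in I_3$. The domain $D$ contains the rectangle $|x|<X(N-3)$, $|y|<5$, and a half-disc of fixed radius along each of the two vertical segments, overlapping this rectangle. By the maximum principle and Harnack's inequality, both segments have harmonic measure bounded from below. So $\Theta(1)\to\theta_*\in(0,\pi/2)$ along a sequence $\eta\to0$. This proves (b) and (c).

Since $\phi_1(t)\le t-\eta$, assertion (a) follows from
\begin{equation}\label{bh}
\Theta(t)-\Theta(t-\eta)\ge c\,\Theta(9\eta)\qquad(\eta\le t\le9\eta).
\end{equation}
To prove \eqref{bh}, note that in any fixed disc the domain $(D-\gamma(0))/\eta$ is independent of $\eta$ for $\eta$ small, and so is the parametrized arc $s\mapsto(\gamma(\eta s)-\gamma(0))/\eta$, $0\le s\le9$. Fix a Jordan subdomain which shares with this domain a slightly longer boundary arc. Map it conformally onto a half-disc, the common arc going onto the diameter. The Green function of $D$ with pole $0$ becomes a positive harmonic function vanishing on the diameter, and its normal derivative is the density of harmonic measure. By reflection and Poisson's formula, any two values of this derivative on a given compact part of the open diameter have a ratio bounded independently of $\eta$. This gives \eqref{bh}.
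\end{proof}

For $j=4,5$ we set $I_j=I_j'$ and $\Phi_j=\mathrm{id}$, so that \eqref{pair} holds for $j=1,\dots,5$.

\section{Construction of the domain}

\subsection{Circuits}

Let $\m_0(z)=1+iz$ be the rotation field with centre $i$. For an oriented line with unit direction $\xi$, the \emph{angular momentum} $\ell=\m_0(z)\cdot\xi$ does not depend on the point $z$ of the line. A line leaving $0$ in the direction $\theta$ has $\ell=\cos\theta$. A line arriving at $0$ from the direction $\theta$ has $\ell=-\cos\theta$.

A \emph{circuit} for a diffeomorphism $\Phi:I\to I'$ consists of compact smooth arcs $M_1,\dots,M_k$, the \emph{mirrors}, each with a unit normal $\bn$, and of a smooth family of closed polygonal \emph{paths}
\[
0,\ X_1(\theta),\ \dots,\ X_k(\theta),\ 0,\qquad X_l(\theta)\in M_l,\quad\theta\in I .
\]
We require that $\arg X_1=\theta$ and $\arg X_k=\Phi(\theta)$. We also require that at each $X_l$ the path arrive with a direction $\xi$ such that $\xi\cdot\bn>0$, and leave with the direction $\xi-2(\xi\cdot\bn)\bn$. By the first variation formula, the length $L$ of the path is independent of $\theta$. At a reflection $\ell$ changes by $-2(\xi\cdot\bn)\,\m_0\cdot\bn$, so that
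\begin{equation}\label{gain}
\m_0\cdot\bn<0\iff\ell\text{ increases strictly at the reflection.}
\end{equation}

\begin{proposition}\label{mir}
If $\varepsilon$ is small enough in Proposition \ref{prof}, there are circuits for $\Phi_1,\dots,\Phi_5$ such that:
\begin{itemize}
\item[(i)] $\m_0\cdot\bn<0$ on every mirror;
\item[(ii)] the mirrors are pairwise disjoint and avoid $0$, and no interior point of a segment of a path is equal to $0$ or lies on a mirror;
\item[(iii)] the lengths $L_1,\dots,L_5$ are linearly independent over $\mathbb Q$.
\end{itemize}
\end{proposition}

\begin{proof}
\emph{Step 1: the circuit for $\Phi_1$.} This is the delicate one, because $\ell$ may only increase by $O(\delta^2)$ in all. We perturb the equilateral triangle circumscribed about the circle $|z-i|=1$, with four mirrors near the points
\[
V_1=\sqrt3,\qquad V_2=3i,\qquad V_3=\tfrac12(-\sqrt3+3i),\qquad V_4=-\sqrt3 .
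\]
Here $V_1,V_2,V_4$ are the vertices, and $V_3$ is the point where the side $V_2V_4$ touches the circle. For the moment $M_2$ is an arc of the circle $|z-i|=2$, hit from inside, and $M_3$ is an arc of the circle $|z-i|=1$, hit from outside at a small angle. These two reflections preserve $\ell$.

Put $\omega(s,R)=\arccos(R^{-1}\cos s)$. A line with direction $e^{i\varphi}$ and $\ell=\cos s$ meets the circle $|z-i|=R$ at the points $i+Re^{i\alpha}$ with
\[
\alpha=\varphi-\tfrac\pi2\pm\omega(s,R),
\]
the sign $+$ corresponding to the exit point. Let $\vartheta=\pi-\Phi_1(\theta)$. We look for $X_1=i+R_1e^{i\alpha_1}$ and $X_4=i+R_4e^{i\alpha_4}$, and for a value $\ell=\cos\beta$, $\beta>0$, on the three middle segments. The directions of the five segments are then
\begin{gather*}
\varphi_0=\theta,\qquad\varphi_1=\varphi_0+\omega(\theta,R_1)+\omega(\beta,R_1),\qquad\varphi_2=\varphi_1+2\omega(\beta,2),\\
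\varphi_3=\varphi_2-2\beta,\qquad\varphi_4=\varphi_3+\omega(\beta,R_4)+\omega(\vartheta,R_4).
\end{gather*}
The last segment must have $\ell=\cos\vartheta$ and $\varphi_4=2\pi-\vartheta$. So the path closes when
\begin{equation}\label{close}
2\beta-\theta-\vartheta=\omega(\theta,R_1)+\omega(\beta,R_1)+2\omega(\beta,2)+\omega(\beta,R_4)+\omega(\vartheta,R_4)-2\pi .
\end{equation}
We have $\omega(s,R)=\frac\pi3+O(s^2+|R-2|)$. By the implicit function theorem, \eqref{close} defines $\beta$ as a smooth function of $(\theta,\vartheta,R_1,R_4)$ near $(0,0,2,2)$. As long as $|R_1-2|,|R_4-2|\le\delta^2$ and $\theta\in I_1$, it satisfies $\beta=\frac12(\theta+\vartheta)+O(\delta^2)$. By (a), for small $\varepsilon$,
\begin{equation}\label{order}
0\le\vartheta<\beta<\theta .
\end{equation}

It remains to impose the law of reflection at $X_1$ and $X_4$. It says that $X_l'$ is orthogonal to the jump of the direction. In polar coordinates about $i$ this reads
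\begin{equation}\label{ode}
R_1'=\frac{\cos\beta-\cos\theta}{\sin\omega(\theta,R_1)+\sin\omega(\beta,R_1)}\,\alpha_1',\qquad
R_4'=\frac{\cos\vartheta-\cos\beta}{\sin\omega(\beta,R_4)+\sin\omega(\vartheta,R_4)}\,\alpha_4',
\end{equation}
where $\alpha_1=\theta-\frac\pi2+\omega(\theta,R_1)$ and $\alpha_4=\frac{3\pi}2-\vartheta-\omega(\vartheta,R_4)$. The two fractions are $O(\delta^2)$. Hence \eqref{ode} can be solved for $(R_1',R_4')$ and is a smooth differential system, with $|R_1'|\le C\delta^2$ and $|R_4'|\le C\delta^2|\vartheta'|$. Start from $R_1=R_4=2$ at one end of $I_1$. Since $\vartheta$ is monotone with values in $[0,\delta]$, the solution exists on all of $I_1$, and $R_1-2$ and $R_4-2$ are $O(\delta^3)$.

The curves $M_1=X_1(I_1)$ and $M_4=X_4(I_1)$ are polar graphs about $0$, over $I_1$ and $I_1'$. They are therefore smooth embedded arcs. By \eqref{gain} and \eqref{order}, they satisfy (i).

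To obtain (i) on $M_2$ and $M_3$, fix $\varepsilon$ and translate the two circles by $s\,\m_0(V_2)$ and $-s\,\m_0(V_3)$ respectively, with $s>0$ small. On the new arcs $\m_0\cdot\bn$ equals $-\frac s2\,\m_0(z)\cdot\m_0(V_2)$ and $-s\,\m_0(z)\cdot\m_0(V_3)$, which are negative. Both reflections are transversal, since $\beta>0$ on the compact interval $I_1$. So the closing equation \eqref{close} and the system \eqref{ode} are perturbed smoothly near the solution just found. For small $s$ the solution persists, and so do the strict inequalities at $M_1$ and $M_4$.

\smallskip\noindent\emph{Step 2: the circuits for $\Phi_2$ and $\Phi_3$.} Two mirrors suffice. Given $L$ and $X_1=r(\theta)e^{i\theta}$ with $2r<L$, let $X_2$ be the point of argument $\Phi_j(\theta)$ such that
\[
|X_1|+|X_2-X_1|+|X_2|=L,
\]
and let $\xi$ be the direction of $X_2-X_1$. The law of reflection at $X_1$ is
\begin{equation}\label{ode2}
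r'=r\,\frac{\xi\cdot ie^{i\theta}}{1-\xi\cdot e^{i\theta}} .
\end{equation}
The law of reflection at $X_2$ then follows by differentiating the identity which defines $X_2$. The right-hand side of \eqref{ode2} involves $\Phi_j$ but not $\Phi_j'$, and it is bounded uniformly in $\varepsilon$ near the configurations chosen below. As $|I_j|\le2\varepsilon$, the solution exists on $I_j$ and stays within $O(\varepsilon)$ of its initial value. Both mirrors are polar graphs about $0$.

For $j=2$, take the initial value $r=\rho$ and let $L$ be close to the perimeter of the triangle with vertices $0$, $C_2=\rho e^{i\theta_*}$ and $-\rho$. In the limit $\varepsilon\to0$, the three values of $\ell$ are
\[
\cos\theta_*,\qquad\rho\sin\tfrac{\theta_*}2-\cos\tfrac{\theta_*}2,\qquad1 .
\]
They increase strictly for $\rho$ in a non-empty open interval.

For $j=3$, take the initial value $r=|C_3|$, where $C_3=i(1+\frac12\cos\theta_*)$, and let $L$ be close to $2|C_3|+s_0$, with $s_0>0$ small and independent of $\varepsilon$. In the limit $\varepsilon\to0$, we have $X_1=C_3$, and $X_2$ lies on an ellipse with foci $0$ and $C_3$, with $\arg X_2\in[\pi-\theta_*,\pi]$. From $|C_3-X_2|\ge|C_3|-|X_2|\sin\theta_*$ we get $|X_2|\le s_0/(1-\sin\theta_*)$. Since $\m_0(C_3)=-\frac12\cos\theta_*$ and $\re\xi<0$, the three values of $\ell$ are
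\[
0\ <\ -\tfrac12\cos\theta_*\,\re\xi\ <\ -\cos(\arg X_2).
\]
By \eqref{gain}, both circuits satisfy (i) for small $\varepsilon$.

\smallskip\noindent\emph{Step 3: property (ii) for these three circuits.} The first and last mirrors are polar graphs over pairwise disjoint intervals. So the first and last segments of the paths meet these mirrors only at their own end points.

For the rest we look at the limit $\varepsilon\to0$. The mirrors shrink to the points $V_1,\dots,V_4,C_2,-\rho,C_3$, except the last mirror of the third circuit, which lies within $O(s_0)$ of $0$ and does not contain $0$. The middle segments of the first two circuits tend to $[V_1,V_2]\cup[V_2,V_4]$ and to $[C_2,-\rho]$. Those of the third lie within $O(s_0)$ of $[0,C_3]$ and do not pass through $0$. For all but finitely many $\rho$, the seven points and $0$ are distinct, and none of them lies on one of these limit sets, unless it belongs to the corresponding circuit. Moreover $V_2$ and $V_3$ lie on no limit of first or last segments. We fix such a $\rho$, then $s_0$, then $\varepsilon$.

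It remains to check that a segment does not meet a second time a mirror on which it ends. For $M_3$ in the first circuit this follows from the convexity of the disc. In the other cases it follows from Rolle's theorem, because the direction of the segment is nowhere tangent to the mirror. This is clear for the first two circuits, where directions and normals have transversal limits. In the third, the middle segments have directions close to $-i$, and the normals are parallel to vectors close to $2i$ and to $e^{i\Phi_3}-i$. Their scalar products with $-i$ are close to $-2$ and to $1-\sin\Phi_3$, which is bounded from below.

\smallskip\noindent\emph{Step 4: conclusion.} For $j=4,5$ we use the single mirror $\{\frac12L_je^{i\theta}:\theta\in I_j\}$. On it $\bn=e^{i\theta}$ and $\m_0\cdot\bn=\cos\theta<0$. We take $L_4$ and $L_5$ smaller than the distance from $0$ to all the previous mirrors and middle segments, which gives (ii). Each of $L_2,\dots,L_5$ can be chosen freely in a small interval, which gives (iii).
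\end{proof}

\subsection{The domain}

Let $K$ be the union of all the paths of the five circuits. It is compact and connected. Choose $r_1>0$ such that the disc $|z|\le4r_1$ meets no mirror and no middle segment. In this disc, $K$ is the union of the sectors over the eight intervals.

Extend each mirror slightly at both ends. By (ii) and compactness, the only points of $K$ near a mirror belong to the segments ending on it. By transversality, these points lie on the side opposite to $\bn$. So we can place behind each mirror a thin smooth closed topological disc, whose boundary contains the mirror and which meets $K$ only along it. We also take a smooth convex compact set in $\{\im z\le0,\ |z|\le2r_1\}$ which meets the real axis exactly along $[-r_1,r_1]$. These obstacles can be chosen pairwise disjoint and away from the point $i$, at which $\m_0$ vanishes. Let $\Omega_2$ be a large open disc with the obstacles removed. Then $K\subset\overline{\Omega_2}$, and $\bn$ is the outward normal of $\Omega_2$ on the mirrors.

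Write $\x=(z,y)\in\mathbb C\times\R^{n-2}$, the variable $y$ being absent if $n=2$, and let $B$ be the closed unit ball of $\R^{n-2}$. Set
\[
\m(z,y)=\bigl(1+(d+i)z,\ d\,y\bigr).
\]
This is \eqref{rot} with $\x_0=(-(d+i)^{-1},0)$. We choose $d_0$ so that, for $d<d_0$, we have $\m\cdot\bn<0$ on all mirrors and $-(d+i)^{-1}\in\Omega_2$. At a point $x$ of the segment $[-r_1,r_1]$, where $\bn=-i$, we have
\begin{equation}\label{wall}
\m\cdot\bn=-x .
\end{equation}
So the Dirichlet part is on the right of the origin and the Neumann part on the left, as in Section 2. At the origin $\m\cdot\bt=1$, in violation of \eqref{or}.

Let $\Psi_2$ be a smooth defining function of $\Omega_2=\{\Psi_2<0\}$, constant near infinity. Let $\Psi(z,y)=\Psi_2(z)+\Psi_3(y)$, where $\Psi_3\ge0$ is smooth, vanishes for $|y|\le2$ and is a large constant near infinity. Near the compact set $(K\cup[-r_1,r_1])\times B$, zero is a regular value both of $\Psi$ and of $(\Psi,\m\cdot\nabla\Psi)$, by \eqref{wall} and the sign on the mirrors. Away from $\x_0$, where $\Psi<0$, the equations $\Psi=0$ and $\Psi=\m\cdot\nabla\Psi=0$ define submanifolds of the space of $1$-jets. By Thom's transversality theorem \cite[Chapter 3]{Hi}, a small perturbation of $\Psi$, supported away from the above compact set, makes zero a regular value of both maps everywhere.

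We define $\Omega$ as the component of $\{\Psi<0\}$ whose closure contains $K\times B$. It is bounded, smooth and connected, and it satisfies assertion (i) of Theorem \ref{T1}. Near $K\times B$ it coincides with $\Omega_2\times\R^{n-2}$.

\section{Failure of uniform stabilization}

Let $W$ be a neighbourhood of $K$ in $\mathbb C$, so small that $\Omega$ and $\Omega_2\times\R^{n-2}$ coincide near $\overline W\times B$. Fix $r_2\in(0,r_1/2)$ such that $W$ contains the disc $|z|\le2r_2$.

\subsection{Beams}

\begin{lemma}\label{beam}
Consider one of the circuits, associated with $\Phi:I\to I'$ and of length $L$. There is a number $\kappa$, $|\kappa|=1$, with the following property. Let $h$ be smooth and compactly supported in the interior of $I$, and define $\tilde h$ on $I'$ by $h=|\Phi'|^{1/2}\,\tilde h\circ\Phi$. Then for $\lambda\ge1$ there are smooth functions $v_\lambda$ on $\overline{\Omega_2}\cap\{r>r_2\}$, supported in $W$, such that:
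\begin{itemize}
\item $v_\lambda=0$ on $\partial\Omega_2$, and $v_\lambda$ vanishes identically near the boundary points where $\m\cdot\bn\ge0$;
\item $(\Delta+\lambda^2)v_\lambda=O(\lambda^{1/2})$ uniformly;
\item for $r_2<r<2r_2$,
\[
v_\lambda=r^{-1/2}\bigl(h(\theta)e^{i\lambda r}+\kappa\,e^{i\lambda L}\,\tilde h(\theta)e^{-i\lambda r}\bigr).
\]
\end{itemize}
\end{lemma}

\begin{proof}
Parametrize the paths by arc length, as $z(\theta,t)$ with $0<t<L$. On each segment write $\partial_tz=\xi(\theta)=e^{i\varphi(\theta)}$. The relation $\partial_\theta z\cdot\xi=0$ holds on the first segment and is preserved by reflection. After $l$ reflections we may thus write
\[
\partial_\theta z=(-1)^l\cJ\,i\xi,\qquad\partial_t\cJ=(-1)^l\varphi' .
\]
The function $\cJ$ is continuous in $t$ and affine on each segment. It equals $t$ on the first segment, and $|\cJ|=|\Phi'|(L-t)$ on the last.

A zero of $\cJ$ is called a focal point. If it lies on a mirror, then $X_l'(\theta)=0$, so that $\varphi'$ changes into its opposite and $\partial_t\cJ$ is continuous there. It follows that $\cJ$ cannot vanish on a whole segment, since this would propagate back to the first one. Hence $\cJ$ crosses zero transversally at each focal point, and the number of focal points does not depend on $\theta$.

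By a partition of unity we may assume that $h$ is supported very near a given $\theta_0$. Away from the focal points, $(\theta,t)$ are local coordinates along each segment, with $|\nabla t|=1$ and $\Delta t=\partial_t\cJ/\cJ$. After $l$ reflections and $k$ focal points we take
\begin{equation}\label{wkb}
(-1)^l(-i)^k\,h(\theta)\,|\cJ|^{-1/2}e^{i\lambda t}.
\end{equation}
The image of this function by $\Delta+\lambda^2$ is $O(1)$. At a reflection which is not a focal point, the incident and reflected terms cancel exactly on the mirror.

Near a focal point of the path $\theta_0$, on a given segment, put $\psi(Z,\theta)=t+(Z-z(\theta,t))\cdot\xi(\theta)$. This does not depend on $t$. Up to the constant factor already present in \eqref{wkb}, we use the exact solution
\begin{equation}\label{four}
e^{-i\pi/4}\Bigl(\frac\lambda{2\pi}\Bigr)^{1/2}\int h(\theta)\,|\varphi'(\theta)|^{1/2}e^{i\lambda\psi(Z,\theta)}\,d\theta .
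\end{equation}
We have $\partial_\theta\psi=\varphi'\,(Z-z)\cdot i\xi$, which vanishes exactly when $Z=z(\theta,t)$ for some $t$. At such a point $\psi=t$ and $\partial_\theta^2\psi=-\cJ\partial_t\cJ$. The last quantity is positive before the focal point and negative after it. By stationary phase, at a fixed small distance on either side, \eqref{four} agrees with \eqref{wkb} up to $\lambda^{-1}e^{i\lambda t}$ times a function bounded in $\mathcal C^\infty$.

If the focal point lies on a mirror, we use the incident segment and replace $e^{i\lambda\psi}$ in \eqref{four} by $e^{i\lambda\psi}-\mathcal Ae^{i\lambda\tilde\psi}$. Here $\tilde\psi(\cdot,\theta)$ is the reflected solution of the eikonal equation, equal to $\psi(\cdot,\theta)$ on the mirror, and $\mathcal A>0$ solves its transport equation with $\mathcal A=1$ on the mirror. They are smooth in a fixed neighbourhood of the point, by transversality. The new integral vanishes on the mirror, and its image by $\Delta+\lambda^2$ is $O(\lambda^{1/2})$.

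The function $\partial_\theta\tilde\psi$ is constant along the rays of $\tilde\psi(\cdot,\theta)$ and equals $\partial_\theta\psi$ on the mirror. So it vanishes exactly on the reflected segment of the path $\theta$. Along this segment its gradient is proportional to $\mathcal A^2$, since $\mathcal A^{-2}$ measures the spreading of those rays. Differentiating $\partial_\theta\tilde\psi(z(\theta,t),\theta)=0$, we get $\partial^2_\theta\tilde\psi=-\mathcal A^2\cJ\,\partial_t\cJ^-$, where $\partial_t\cJ^-$ is the slope on the incident segment. Stationary phase again gives \eqref{wkb}, with $l$ and $k$ both increased by one.

We glue these local expressions by cut-off functions along the path. By the above agreement, the commutators contribute $O(1)$. Away from the paths issued from the support of $h$, the integrals are $O(\lambda^{-\infty})$ and can be cut off, with the same cut-off for the incident and reflected terms near a mirror. These paths touch $\partial\Omega_2$ only at $0$ and on the mirrors, which gives the support properties. On the first and last segments, $t=r$ and $t=L-r$ respectively, and \eqref{wkb} is the announced formula, with $\kappa$ the final value of $(-1)^l(-i)^k$.
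\end{proof}

\subsection{Quasi-modes}

\begin{proposition}\label{qm}
There are $\lambda_k\to\infty$ and real functions $\phi_k\in\HH^1_D(\Omega)$, supported in $W\times B$, such that $\|\phi_k\|=1$, $\Delta\phi_k\in\LL^2(\Omega)$, $\partial_\nu\phi_k=0$ on $\partial\Omega_N$ in the variational sense, and
\[
\lambda_k^{-1}\|(\Delta+\lambda_k^2)\phi_k\|\longrightarrow0,\qquad\int_{\partial\Omega_N}\m\cdot\bn\;\phi_k^2\,d\sigma\longrightarrow0 .
\]
\end{proposition}

\begin{proof}
Assume first $n=2$. Normalize the profile $f$ in $\LL^2(0,\pi)$ and let $0<\epsilon<1/2$. By Lemma \ref{bes}, there is a finite sum $f_0$ within $\epsilon$ of $f$ with $f_0(\pi)=0$. Let $U_\lambda$ be the corresponding wave. For $j=1,\dots,5$, choose a real smooth $h_j$, compactly supported in the interior of $I_j$, within $\epsilon$ of $f$ in $\LL^2(I_j)$. By \eqref{pair}, $\tilde h_j$ is within $\epsilon$ of $f$ in $\LL^2(I_j')$. Hence
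\[
h=\sum_{j=1}^3(h_j+\tilde h_j)+h_4+h_5\qquad\text{satisfies}\qquad\|h-f_0\|_{\LL^2(0,\pi)}\le9\epsilon .
\]
Let $v^j_\lambda$ and $\kappa_j$ be given by Lemma \ref{beam}, and set
\[
V_\lambda=\im\bigl(v^1_\lambda+v^2_\lambda+v^3_\lambda+\tfrac12v^4_\lambda+\tfrac12v^5_\lambda\bigr).
\]
By Proposition \ref{mir}(iii) and Kronecker's theorem, there is a sequence $\lambda\to\infty$ along which $\kappa_je^{i\lambda L_j}\to-1$ for all $j$. Along this sequence, uniformly for $r_2<r<2r_2$,
\[
V_\lambda=r^{-1/2}h(\theta)\sin\lambda r+o(1),\qquad\lambda^{-1}\partial_rV_\lambda=r^{-1/2}h(\theta)\cos\lambda r+o(1).
\]

Let $\chi_0(r)$ be a smooth cut-off, equal to $1$ near $r\le r_2$ and supported in $r<2r_2$. The function
\[
\phi=\chi_0U_\lambda+(1-\chi_0)V_\lambda
\]
satisfies the mixed boundary conditions, and
\[
(\Delta+\lambda^2)\phi=(1-\chi_0)(\Delta+\lambda^2)V_\lambda+2\chi_0'\,\partial_r(U_\lambda-V_\lambda)+(\Delta\chi_0)(U_\lambda-V_\lambda).
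\]
Therefore $\limsup\lambda^{-1}\|(\Delta+\lambda^2)\phi\|\le C\epsilon$, where $C$ depends only on $\chi_0$. By \eqref{U} on $r<r_2$, we also have $\liminf\|\phi\|^2\ge r_2/8$.

On $\partial\Omega_N$, the function $\phi$ is supported in $[-2r_2,0]$. Using \eqref{wall}, \eqref{U} and $f_0(\pi)=0$, we get
\[
\int_{\partial\Omega_N}\m\cdot\bn\;\phi^2\,d\sigma\le C(f_0)\int_0^{2r_2}\frac{dr}{(1+\lambda r)^2}\longrightarrow0 .
\]
We let $\epsilon\to0$, choose $\lambda$ large for each $\epsilon$, and normalize.

If $n\ge3$, we multiply the planar functions by a fixed $\chi_1(y)$, smooth, supported in the interior of $B$ and of norm $1$ in $\LL^2$. This adds only $O(1)$ to $\|(\Delta+\lambda_k^2)\phi_k\|$.
\end{proof}

\subsection{Proof of Theorems \ref{T1} and \ref{T2}}

\begin{proof}[Proof of Theorem \ref{T1}]
Only (ii) remains. Write $\lambda=\lambda_k$, $\phi=\sqrt{2E_0}\,\phi_k$, and $v(t)=\lambda^{-1}\sin(\lambda t)\,\phi$. By Green's formula,
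\[
\|\nabla\phi\|^2=\lambda^2\|\phi\|^2-\int_\Omega\phi\,(\Delta+\lambda^2)\phi\,d\x=2E_0\lambda^2+o(\lambda).
\]
So the energy of $v$ tends to $E_0$ as $k\to\infty$, uniformly in $t$.

Let $u$ be a strong solution of $(S)$ and let $e(t)$ be the energy of $u-v$. Then
\[
e'=-\int_{\partial\Omega_N}\m\cdot\bn\;g(u')(u'-v')\,d\sigma+\frac{\sin\lambda t}\lambda\int_\Omega(u'-v')(\Delta+\lambda^2)\phi\,d\x .
\]
By \eqref{F1}, $s\,g(s)\ge g(s)^2/k_+$, so that $-g(u')(u'-v')\le k_+|v'|^2/4$. Hence $e'\le e+\epsilon_k$, where
\[
\epsilon_k=\frac{k_+}4\int_{\partial\Omega_N}\m\cdot\bn\;\phi^2\,d\sigma+\frac1{2\lambda^2}\|(\Delta+\lambda^2)\phi\|^2\longrightarrow0 .
\]
Thus $e(t)\le(e(0)+\epsilon_k)\exp t$, and this extends to weak solutions by density. Take the solution with data $(0,\phi)$. Then $E(0)=E_0$ and $e(0)=0$. For each fixed $t$ we get $e(t)\to0$, that is $E(t)\to E_0$. As $E$ is non-increasing, (ii) follows.
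\end{proof}

\begin{proof}[Proof of Theorem \ref{T2}]
We first show that no ray stays in $K$ for all $t\in\R$. Such a ray can touch $\partial\Omega$ only on the mirrors, where $\m\cdot\bn<0$, and on the segment $[-r_1,0]$.

Suppose that it reflects transversally at a point of $[-r_1,0)$. One of the two half-lines issued from this point has a direction with non-negative real part and positive imaginary part. This half-line passes through all polar angles in $[3\pi/4,\pi)$ inside the disc $|z|\le2r_1$. It then enters the gap next to $I_1'$ and leaves $K$, a contradiction.

Gliding along a straight segment does not contribute to $\mu$, and $\m\cdot\bn=0$ at the origin. So \eqref{ray} shows that $\m\cdot\xi$ is unbounded along the ray, which is absurd.

Any sequence of rays has a subsequence which converges locally uniformly to a ray \cite[Section 24.3]{H}. Hence there are a neighbourhood $W$ of $K$ and $T_0>0$ such that no ray of length $T_0$ stays in $\overline W$. We shrink $W$ as required in this section, and take a smooth $b\ge0$ which vanishes exactly on $\overline W$.

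The functions of Proposition \ref{qm} satisfy $b\phi_k=0$. We repeat the previous proof, the boundary term in $e'$ being replaced by $-\int_\Omega b\,u'(u'-v')\,d\x=-\int_\Omega b|u'|^2\,d\x\le0$.
\end{proof}

\section{Stabilization with a non-degenerate weight}

We now prove Theorem \ref{T3}. The multiplier is applied only to the Dirichlet problem, which has no singularity. The damped solution is then tested against a controlled one. Let $\Sigma=\partial\Omega\times(0,T)$. We use two known results.

\begin{itemize}
\item[(R1)] (Lasiecka, Lions and Triggiani \cite{LLT}.) Let $k\in\{1,2\}$. A solution of the wave equation with compatible initial data in $\HH^k(\Omega)\times\HH^{k-1}(\Omega)$ and Dirichlet data in $\HH^k(\Sigma)$ belongs to $\mathcal C([0,T];\HH^k)\cap\mathcal C^1([0,T];\HH^{k-1})$. Its normal derivative belongs to $\HH^{k-1}(\Sigma)$. The dependence on the data is continuous.
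\item[(R2)] (Ervedoza and Zuazua \cite{EZ}.) Let $\beta\in\mathcal C^\infty(\partial\Omega)$, and assume that the homogeneous Dirichlet problem is observable through $\beta\,\partial_\nu\varphi$ in time $T_1$. Let $\eta\in\mathcal C_c^\infty(0,T)$ be non-negative and equal to $1$ on an interval longer than $T_1$. Then any data in $\HH^1_0(\Omega)\times\LL^2(\Omega)$ are driven to rest at time $T$ by a Dirichlet control $\eta\beta^2\partial_\nu\varphi$. Here $\varphi$ solves the homogeneous Dirichlet problem, with data in $(\HH^2\cap\HH^1_0)\times\HH^1_0$ which depend linearly and continuously on the given ones.
\end{itemize}

\begin{lemma}\label{ctl}
Let $\m$ satisfy \eqref{m}. There are $T,C>0$ such that, for every $\psi_1\in\LL^2(\Omega)$, the wave equation has a finite energy solution $\psi$ with
\[
(\psi,\psi')(0)=(0,\psi_1),\qquad(\psi,\psi')(T)=(0,0),
\]
whose trace on $\Sigma$ is compactly supported in $\{\m\cdot\bn>0\}\times(0,T)$, and
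\[
\|\psi\|_{\HH^1(\Sigma)}+\|\partial_\nu\psi\|_{\LL^2(\Sigma)}\le C\|\psi_1\| .
\]
\end{lemma}

\begin{proof}
Extend $\bn$ to a smooth field on $\overline\Omega$. Condition \eqref{m} is open, so it holds for $\m-\delta\bn$ if $\delta>0$ is small. The multiplier computation of \cite[Section 4.2]{CL}, which uses only \eqref{m}, then shows that the Dirichlet problem is observable from $\{\m\cdot\bn>\delta\}$ in some time $T_1$. Take $\beta$ equal to $1$ on this set and compactly supported in $\{\m\cdot\bn>0\}$, and apply (R2). By (R1) with $k=2$, the control belongs to $\HH^1(\Sigma)$. We conclude by (R1) with $k=1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T3}]
By density we may assume that $u$ is a strong solution. For $0\le s\le t$,
\begin{equation}\label{diss}
\int_s^t\!\int_{\partial\Omega_N}\bigl(|u'|^2+|a\,g(u')|^2\bigr)\,d\sigma\,dt\le C\int_s^t\!\int_{\partial\Omega_N}a\,g(u')u'\,d\sigma\,dt=C\bigl(E(s)-E(t)\bigr).
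\end{equation}
This is where the lower bound on $a$ is used.

If $\psi$ is a smooth solution of the wave equation which vanishes on $\partial\Omega_D$, then
\[
\Bigl[\int_\Omega(u'\psi'+\nabla u\cdot\nabla\psi)\,d\x\Bigr]_0^T=\int_0^T\!\int_{\partial\Omega_N}\bigl(u'\partial_\nu\psi-a\,g(u')\psi'\bigr)\,d\sigma\,dt .
\]
This identity extends to the solutions of Lemma \ref{ctl}. Indeed, we can approximate $\psi_1$ in $\LL^2(\Omega)$ and the trace in $\HH^1(\Sigma)$ by smooth functions compactly supported in $\Omega$ and in $\{\m\cdot\bn>0\}\times(0,T)$, and use (R1). Take $\psi_1=u'(0)$. The left-hand side is then $-\|u'(0)\|^2$. By Lemma \ref{ctl}, \eqref{diss} and invariance under time translation,
\[
\forall s\ge0,\quad\|u'(s)\|^2\le C\bigl(E(s)-E(s+T)\bigr).
\]
Integrating in $s$ gives $\int_S^\infty\|u'\|^2\,dt\le CT\,E(S)$ for every $S\ge0$.

Next we multiply the equation by $u$. For $S<S'$,
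\[
\int_S^{S'}\|\nabla u\|^2dt=\int_S^{S'}\|u'\|^2dt-\Bigl[\int_\Omega uu'\,d\x\Bigr]_S^{S'}-\int_S^{S'}\!\!\int_{\partial\Omega_N}a\,g(u')\,u\,d\sigma\,dt .
\]
By \eqref{diss} and the Poincar\'e, trace and Young inequalities, the right-hand side is at most $CE(S)+\frac12\int_S^{S'}\|\nabla u\|^2dt$. Hence
\[
\int_S^\infty E\,dt\le C\,E(S)\qquad\text{for every }S\ge0 .
\]
For a non-increasing function $E$, this implies $E(t)\le E(0)\exp(1-t/C)$ \cite[Theorem 8.1]{Ko}.
\end{proof}

\end{document}
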